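# A sharp martingale criterion for exponential supermartingales under marginal tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_t=\exp\{\int_0^t\sigma_s\,dW_s-\frac12\int_0^t\sigma_s^2\,ds\}$, and let $R\ge0$ be a random variable with $0<ER^2<\infty$. We prove that $Z$ is a true martingale for every predictable $\sigma$ satisfying $P(|\sigma_t|>y)\le P(R>y)$ for all $t,y$ if and only if
$$\int_1^\infty y^{-3}\log E(R^2\mathbf 1_{\{R>y\}})\,dy=-\infty .$$
This condition is weaker than the classical one, $Ee^{\delta R^2}<\infty$, and it is necessary even for stationary ergodic $\sigma$. Its sufficiency follows from an inequality that also holds with jumps. We further obtain a large deviation inequality for $\log Z$, which is optimal for critical tails, and the exact test for counting processes. When $R$ has all exponential moments, we prove a Kakutani-type theorem for martingale differences.

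*Keywords:* Exponential supermartingales; Novikov's condition; large deviations; conjugate measures; stationary processes

*MSC:* 60G44; 60G42; 60F10; 60G30

## 1. Introduction

Let $(X_i,\mathcal F_i)_{i\ge1}$ be martingale differences with partial sums $S_k$, and suppose that only the marginal laws of the $X_i$ are under control. Extending a theorem of Lesigne and Volný [12], Fan, Grama and Liu [3] showed that, for $\alpha\in(0,1)$, the condition
$$\sup_i E\exp\{|X_i|^{\frac{2\alpha}{1-\alpha}}\}<\infty \tag{1}$$
gives $P(\max_{k\le n}S_k\ge n)=O(e^{-cn^\alpha})$, and that stationarity does not improve the power $\alpha$. Their proof is by truncation. The usual tool for precise large deviations is instead a change of measure by an exponential martingale. This raises a basic question: which marginal laws guarantee that such a change of measure is legitimate?

In continuous time this is the question of when Girsanov's theorem applies. For a Brownian motion $W$ and a predictable $\sigma$, the supermartingale
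$$Z_t=\exp\Big\{\int_0^t\sigma_s\,dW_s-\frac12\int_0^t\sigma_s^2\,ds\Big\} \tag{2}$$
defines a probability on $\mathcal F_T$ only if $EZ_T=1$. Novikov [15] proved this equality when $E\exp\{\frac12\int_0^T\sigma_t^2dt\}<\infty$, and Lépingle and Mémin [11] treated jumps. Refinements can be found in Sokol [16] and Larsson and Ruf [10]. Other criteria use the dynamics of $\sigma$; see Klebaner and Liptser [9] and Mijatović and Urusov [14]. The best criterion known to us that uses only the marginal laws is the classical condition
$$\sup_{t\le T}E\exp\{\delta\sigma_t^2\}<\infty\quad\text{for some }\delta>0 \tag{3}$$
(Liptser and Shiryaev [13, Section 6.2]). It comes from Novikov's condition on short intervals and Jensen's inequality, an argument that fails when $\sigma_t^2$ has no exponential moment.

We show that (3) is not the true boundary, and we determine the boundary exactly: it is the divergence of a logarithmic integral. For example, $\sigma_t^2$ in (3) can be replaced by $\sigma_t^2/\log(e+|\sigma_t|)$, but not by $\sigma_t^2/\log^{1+\varepsilon}(e+|\sigma_t|)$. The same integral governs the discrete problem, where it locates a transition at $\alpha=\frac12$ in the scale (1).

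Section 2 contains the statements. Sections 3–7 contain the proofs.

## 2. Main Results

Let $M$ be a local martingale with $M_0=0$ and $\Delta M\ge-1$. Let $Z$ be its stochastic exponential, so that $dZ=Z_-\,dM$ and $Z_0=1$. Put $\ell(u)=(1+u)\log(1+u)-u$, and denote by $H$ the compensator of
$$V_t=\frac12\langle M^c\rangle_t+\sum_{s\le t}\ell(\Delta M_s),$$
which we assume to be locally integrable. In the case (2), $H_t=\frac12\int_0^t\sigma_s^2ds$.

Given a nonincreasing right-continuous function $m:[1,\infty)\to[0,\infty)$ tending to $0$, define, for $s\in\mathbb R$ and $x\in[0,\infty]$,
$$w(s)=\min\{y\ge1:\ m(y)\le e^{-s}\},\qquad \Lambda(x)=\int_0^x\frac{ds}{w(s)}=\int_1^\infty\min\Big\{x,\log^+\frac1{m(y)}\Big\}\frac{dy}{y^2}.$$
The last equality follows from Fubini's theorem. The function $\Lambda$ is continuous and strictly increasing.

The first result strengthens Ville's inequality $P(\sup_tZ_t\ge e^x)\le e^{-x}$ for large $x$.

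**Theorem 2.1.** *Suppose that $H_t=\int_0^th_s\,dA_s$, where $h\ge0$ is predictable and $A$ is a predictable increasing process with $A_0=0$ and $A_\infty\le T$ for a constant $T$. Suppose that*
$$E\int_0^\infty h_t\mathbf 1_{\{h_t>y\}}\,dA_t\le m(y),\qquad y\ge1. \tag{4}$$
*Then, for all $x>0$ and all stopping times $\tau$,*
$$E(Z_\tau-e^x)^+\le\frac{T+1}{\Lambda(x)}\qquad\text{and}\qquad P\Big(\sup_tZ_t\ge2e^x\Big)\le\frac{T+1}{\Lambda(x)}\,e^{-x}. \tag{5}$$
*In particular, $Z$ is a uniformly integrable martingale if $\int_1^\infty y^{-2}\log m(y)\,dy=-\infty$.*

From now on, $R\ge0$ is a random variable with $0<ER^2<\infty$. A process $(\xi_t)$, in discrete or continuous time, is *dominated by $R$* if $P(|\xi_t|>y)\le P(R>y)$ for all $t$ and all $y\ge0$. This restricts only its one-dimensional marginals. A statement about all such processes refers to all filtered probability spaces. The central condition is
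$$\int_1^\infty\frac{\log E(R^2\mathbf 1_{\{R>y\}})}{y^3}\,dy=-\infty. \tag{C}$$
If $ER^4<\infty$, the Cauchy–Schwarz inequality shows that $E(R^2\mathbf 1_{\{R>y\}})$ may be replaced in (C) by $P(R>y)$.

**Theorem 2.2.** *The process (2) is a martingale for every predictable $\sigma$ dominated by $R$ if and only if* (C) *holds. Moreover, stationarity does not relax the condition. If* (C) *fails, there are a stationary ergodic one-dimensional diffusion $Y$ and a nondecreasing function $b$ such that $\sigma_t=b(Y_t)$ has exactly the law of $R$ and*
$$EZ_T<1\quad\text{for every }T>0.$$

Condition (C) holds when $E\exp\{\delta R^2/\log(e+R)\}<\infty$ for some $\delta>0$. Here are two consequences.

* Let $G$ be a predictable Gaussian process with bounded mean and variance, however rough and however correlated with $W$. Then (2) is a martingale whenever $|\sigma_t|\le C(1+|G_t|)\sqrt{\log(e+|G_t|)}$.
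* Suppose that $d\xi=f(\xi)dt+g(\xi)dW$, in any dimension, has a stationary solution with marginal law $\nu$. Suppose that $|\beta|\in L^2(\nu)$ satisfies (C) under $\nu$. Then Theorem 2.1 and Girsanov's theorem give, on every $[0,T]$, a weak solution with drift $f+g\beta$ and initial law $\nu$. Compare Wang [18, Lemma 3.1], who assumes $\int e^{\delta|\beta|^2}d\nu<\infty$ and, for regular elliptic reference equations, reaches every starting point.

The example that proves optimality in [3] has a random volatility which is constant in time. For such a volatility (2) is always a martingale, so our example has to use feedback from $W$ to $\sigma$.

Tests of Osgood type are familiar from other problems: see Yudovich [19], Grigor'yan [4], and the sub-exponential conditions for flows of Ambrosio, Nicolussi Golo and Serra Cassano [1].

The function $\Lambda$ also measures the exact gain over Ville's inequality. Fix $T>0$ and define $w$ and $\Lambda$ from
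$$m(y)=T\,E\big(\tfrac12R^2\,\mathbf 1_{\{R^2/2>y\}}\big). \tag{6}$$
For the process (2) and $x>0$, define $J(x)\in[0,\infty]$ by
$$P\Big(\max_{t\le T}\log Z_t\ge x\Big)=\exp\{-x-J(x)\}.$$

**Theorem 2.3.** *Let $\sigma$ be predictable and dominated by $R$. Let $\varepsilon\in(0,1]$, $v\ge1$ and $x>0$ satisfy $\Lambda(x)\ge\Lambda(23v/\varepsilon)+(1+\varepsilon)^2T$. Then*
$$P\Big(\max_{t\le T}\log Z_t\ge x\Big)\le2\exp\{-x-v\}. \tag{7}$$
*Suppose in addition that* (C) *holds, that $ER^4<\infty$, and that $\log P(R>y)=o(y^2)$. Then*
$$\Lambda(J(x))\ge\Lambda(x)-T+o(1),\qquad x\to\infty, \tag{8}$$
*and equality holds in (8) for a stationary ergodic $\sigma$ whose marginal law is that of $R$.*

In the first case beyond (3), the gain is a stretched exponential whose power decays with time.

**Corollary 2.1.** *Put $h_t=\sigma_t^2/2$ and suppose that $\sup_{t\le T}E\exp\{h_t/\log(e+h_t)\}<\infty$. Then, for every $0<\alpha<e^{-T}$,*
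$$P\Big(\max_{t\le T}\log Z_t\ge x\Big)=O\big(\exp\{-x-x^\alpha\}\big),\qquad x\to\infty.$$
*The power $e^{-T}$ is optimal: some stationary ergodic $\sigma$ satisfies the hypothesis and has $J(x)=x^{e^{-T}+o(1)}$.*

We now return to martingale differences. For a real sequence $\lambda=(\lambda_i)_{i\ge1}$, the densities of Cramér's conjugate measures are
$$Z_n(\lambda)=\prod_{i=1}^n\frac{e^{\lambda_iX_i}}{E(e^{\lambda_iX_i}|\mathcal F_{i-1})}.$$
They come from a single probability $Q\ll P$ exactly when they are uniformly integrable. For independent variables this is decided by Kakutani's theorem [6]. Put
$$r(s)=\min\{y\ge0:\ P(R>y)\le e^{-s}\},\qquad s\ge0.$$

**Theorem 2.4.** *Suppose that $Ee^{tR}<\infty$ for all $t>0$. For any real sequence $\lambda$, the following are equivalent.*

*(a) For every $t>0$ and all martingale differences dominated by $R$, the sequence $(Z_n(t\lambda))_{n\ge1}$ is uniformly integrable.*

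*(b) For every $t>0$ and $I_0>0$, the following deterministic sequence is bounded:*
$$I_n=I_{n-1}+\log\cosh\big(t\lambda_n\,r(I_{n-1})\big),\qquad n\ge1. \tag{9}$$

*If* (C) *holds, both are equivalent to $\sum\lambda_i^2<\infty$. If* (C) *fails, there are a square-summable $\lambda$ and stationary ergodic martingale differences, with $|X_i|$ distributed as $R$, for which $(Z_n(\lambda))$ is not uniformly integrable.*

**Corollary 2.2.** *Let the martingale differences satisfy (1). Then $(Z_n(\lambda))$ is uniformly integrable in each of the following cases:*

*(i) $\frac12\le\alpha<1$ and $\sum\lambda_i^2<\infty$;*

*(ii) $\frac13<\alpha<\frac12$ and $\lambda_n=o(n^{-\frac{1-\alpha}{2\alpha}})$.*

*The rate in (ii) is optimal: for $\lambda_n=(16/n)^{\frac{1-\alpha}{2\alpha}}$, uniform integrability fails for some stationary ergodic martingale differences satisfying (1).*

Finally, let $N$ be a standard Poisson process relative to the filtration, and let $\rho\ge0$ be predictable. The stochastic exponential $Z$ of $\int_0^t(\rho_s-1)(dN_s-ds)$ is the candidate density of a counting process with intensity $\rho$.

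**Theorem 2.5.** *Let $T>0$. This process $Z$ is a martingale on $[0,T]$ for every predictable $\rho\ge0$ dominated by $R$ on $[0,T]$ if and only if*
$$\int_e^\infty\frac{\log P(R>y)}{y^2\log y}\,dy=-\infty. \tag{10}$$
*In particular, Cramér's condition $\sup_{t\le T}Ee^{\delta\rho_t}<\infty$, for some $\delta>0$, is sufficient.*

By comparison, checking the Lépingle–Mémin condition on short intervals through Jensen's inequality requires an exponential moment of $\rho_t\log^+\rho_t$. See Sokol and Hansen [17] for such short-interval criteria.

## 3. Proof of Theorem 2.1

A known way to prove uniform integrability is to bound $EZ_\tau\log Z_\tau$; see [9], where the idea is attributed to Hitsuda. We replace $z\log z$ by a convex function of slower growth, built from $m$.

**Lemma 3.1.** *Let $k:(0,\infty)\to[0,1]$ be nonincreasing, and put*
$$K(z)=\int_0^zk(s)\,ds,\qquad F(z)=\int_1^\infty(z-s)^+\frac{k(s)}s\,ds.$$
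*Then $EF(Z_\tau)\le E\int_0^\infty K(Z_{t-})\,dH_t$ for every stopping time $\tau$.*

*Proof.* Let $g$ be continuous with $0\le g(s)\le s^{-1}k(s)\mathbf 1_{\{s>1\}}$, and put $F_g(z)=\int_1^\infty(z-s)^+g(s)ds$. Then $F_g$ is of class $C^2$, and $z^2F_g''(z)\le zk(z)\le K(z)$. We claim that, for $z>0$, $u\ge-1$ and $z'=z(1+u)$,
$$F_g(z')-F_g(z)-F_g'(z)(z'-z)\le K(z)\,\ell(u). \tag{11}$$
The left side equals $\int_z^{z'}(z'-s)g(s)ds$. If $u\ge0$, it is at most
$$k(z)\int_z^{z'}\Big(\frac{z'}s-1\Big)ds=zk(z)\ell(u)\le K(z)\ell(u).$$
If $u<0$, it is at most $\int_0^z(1-z'/s)^+k(s)ds$. The first factor is nondecreasing in $s$ and the second is nonincreasing. Chebyshev's integral inequality therefore gives the bound
$$\frac{K(z)}z\int_0^z\Big(1-\frac{z'}s\Big)^+ds=K(z)\ell(u).$$
This proves (11).

By Itô's formula and (11),
$$F_g(Z_t)\le\int_0^tF_g'(Z_{s-})\,dZ_s+\int_0^tK(Z_{s-})\,dV_s.$$
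The first integral is a local martingale. Localization and Fatou's lemma give
$$EF_g(Z_\tau)\le E\int_0^\infty K(Z_{s-})\,dV_s=E\int_0^\infty K(Z_{s-})\,dH_s.$$
Since $k$ is monotone, we may let $g$ increase almost everywhere to $s^{-1}k(s)\mathbf 1_{\{s>1\}}$. Monotone convergence completes the proof. ∎

We apply the lemma with $k(s)=1/w(\log s)$. For $y\ge1$, the inequality $w(\log s)\le y$ is equivalent to $s\le1/m(y)$. Hence, for any number $h\ge0$,
$$(hk(s)-1)^+=h\int_1^\infty\mathbf 1_{\{s\le1/m(y)\}}\mathbf 1_{\{y<h\}}\frac{dy}{y^2}.$$
Integrating in $s$, with the convention $0\cdot\infty=0$, we obtain
$$hK(z)\le z+\int_0^\infty(hk(s)-1)^+ds=z+\int_1^\infty\frac{h\mathbf 1_{\{h>y\}}}{m(y)}\frac{dy}{y^2}. \tag{12}$$

Take $z=Z_{t-}$ and $h=h_t$ in (12), and integrate against $dA_t\,dP$. By (4), the last term contributes at most $\int_1^\infty y^{-2}dy=1$. For the other term, let $\tau_n\uparrow\infty$ be bounded stopping times that reduce $Z$. Since $A$ is predictable,
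$$E\int_0^{\tau_n}Z_{t-}\,dA_t=E(Z_{\tau_n}A_{\tau_n})\le T$$
(see [5, Lemma I.3.12]). Lemma 3.1 now yields
$$EF(Z_\tau)\le T+1.$$

The function $F$ is convex and nonnegative, and $F'(e^x)=\Lambda(x)$. Thus $F(z)\ge\Lambda(x)(z-e^x)^+$, which gives the first inequality in (5). For the second, take $\tau=\inf\{t:Z_t>a\}$ and let $a\uparrow2e^x$.

If the logarithmic integral diverges, then $\Lambda(x)\to\infty$. By (5), the family $(Z_\tau)$ is then uniformly integrable, so $Z$ is a uniformly integrable martingale. ∎

## 4. Proof of Theorem 2.2

Fix $T>0$. If $\sigma$ is dominated by $R$, the process stopped at $T$ satisfies (4) with $h=\sigma^2/2$, $A_t=t\wedge T$ and $m$ as in (6). A change of variable shows that (C) is equivalent to $\Lambda(\infty)=\infty$. Sufficiency therefore follows from Theorem 2.1.

Next, for any unbounded $R$, we construct an example that does not depend on $T$. It will be used again in Section 5.

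Let $q$ be the nonincreasing quantile function of $R^2/2$ on $(0,1)$, and let $\mu=\int_0^1q=ER^2/2$. For $y>0$, define $u(y)\in(0,P(R>0))$ and $a(y)$ by
$$\int_0^{u(y)}q(s)\,ds=\mu e^{-y},\qquad a(y)=q(u(y)). \tag{13}$$
On $(0,\infty)$, the function $a$ is positive and nondecreasing, and it tends to infinity. Put $a(y)=\mu$ for $y\le0$. The substitution $s=u(x)$ gives
$$\int_y^\infty\frac{\mu e^{-x}}{a(x)}\,dx=u(y),\qquad y>0. \tag{14}$$
In particular, $1/a$ is locally integrable on $\mathbb R$. Consider the equation
$$dY_t=\sqrt{2a(Y_t)}\,dW_t-\operatorname{sgn}(Y_t)\,a(Y_t)\,dt.$$
Its diffusion coefficient does not vanish, and the Engelbert–Schmidt local integrability conditions hold. It therefore has a weak solution, unique in law. The scale density is $e^{|y|}$, so the solution is nonexplosive and recurrent [8, Section 5.5].

By (14), the speed measure is finite. After normalization it is
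$$\pi(dy)=c\,\frac{\mu e^{-|y|}}{a(y)}\,dy,\qquad c=\frac1{1+P(R>0)}\in[\tfrac12,1).$$
Started from $\pi$, the diffusion $Y$ is stationary and ergodic [7, Chapter 23]. Set
$$b(y)=\sqrt{2q\big(\pi[y,\infty)\big)},\qquad\sigma_t=b(Y_t).$$
The function $b$ is nondecreasing. The variable $\pi[Y_t,\infty)$ is uniform on $(0,1)$, so $\sigma_t$ has the law of $R$. For $y>0$ we have $\pi[y,\infty)=cu(y)\le u(y)$, and hence
$$b(y)\ge\sqrt{2a(y)},\qquad y>0. \tag{15}$$

**Lemma 4.1.** *In this example, suppose that $EZ_T=1$. Put $dQ=Z_T\,dP$ and $\kappa=\log(T\mu)$. Then, for $\varepsilon\in(0,1)$ and all large $y$,*
$$Q\Big(Y_T\ge y,\ \ \Lambda(Y_T-\kappa)\ge\Lambda(y-\kappa)+(1-\varepsilon)T\Big)\ge\frac14\,u\Big(y+\frac1\varepsilon\Big)>0.$$

*Proof.* Put $G_t=\int_0^ta(Y_s)ds$. By Girsanov's theorem,
$$Y_t=Y_0+L_t+\int_0^t\Big(b(Y_s)\sqrt{2a(Y_s)}-\operatorname{sgn}(Y_s)a(Y_s)\Big)ds,$$
where $L$ is a continuous $Q$-local martingale with $\langle L\rangle=2G$. By (15), the integrand is at least $a(Y_s)$ when $Y_s>0$. Consider the event
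$$B=\Big\{Y_0\ge y+\frac1\varepsilon,\ \ L_t>-\varepsilon G_t-\frac1\varepsilon\ \text{ for all }t\le T\Big\}.$$
Under $Q$ the law of $Y_0$ is still $\pi$. Ville's inequality for $\exp\{-\varepsilon L-\varepsilon^2G\}$, applied conditionally on $\mathcal F_0$, gives
$$Q(B)\ge(1-e^{-1})\,c\,u(y+1/\varepsilon)\ge\tfrac14u(y+1/\varepsilon).$$

On $B$, we have $Y_t\ge\zeta_t:=y+(1-\varepsilon)G_t$ up to the first zero of $Y$. Hence $Y$ has no zero in $[0,T]$, and the inequality holds throughout. Since $a$ is nondecreasing on $(0,\infty)$, we get $\zeta_t'\ge(1-\varepsilon)a(\zeta_t)$. It follows that
$$\int_y^{Y_T}\frac{dx}{a(x)}\ge(1-\varepsilon)T\quad\text{on }B.$$
By (6) and (13), $m(a(x))\le T\mu e^{-x}$ whenever $x>0$ and $a(x)\ge1$. Thus $a(x)\ge w(x-\kappa)$ for large $x$, and the lemma follows. ∎

Suppose now that (C) fails. Then $R$ is unbounded and $\Lambda(\infty)<\infty$. For $\varepsilon=\frac12$ and large $y$, the event in Lemma 4.1 is empty. So the hypothesis $EZ_T=1$ is false, whatever the value of $T>0$. ∎

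## 5. Proofs of Theorem 2.3 and Corollary 2.1

We first prove (7). Put $h=\sigma^2/2$ and $\tau=T\wedge\inf\{t:\log Z_t\ge x\}$. The process $Z$ stopped at $\tau$ is bounded, so $dQ=Z_\tau\,dP$ defines a probability, and
$$e^xP\Big(\max_{t\le T}\log Z_t\ge x\Big)=Q(\log Z_\tau=x). \tag{16}$$

The process $Z^{1+\varepsilon}e^{-\varepsilon(1+\varepsilon)H}$ is the exponential (2) for the integrand $(1+\varepsilon)\sigma$. Hence $Z^\varepsilon e^{-\varepsilon(1+\varepsilon)H}$, stopped at $\tau$, is a $Q$-supermartingale. By Ville's inequality, with $Q$-probability at least $1-e^{-v}$,
$$\log Z_t\le(1+\varepsilon)H_t+\frac v\varepsilon\quad\text{for all }t\le\tau. \tag{17}$$

We truncate $h$ at a level that depends on the current value of $Z$. Put
$$U_t=(1+\varepsilon)\log^+Z_t+v,\qquad D=\int_0^\tau h_t\mathbf 1_{\{h_t>w(U_t)\}}\,dt.$$
Splitting according to the events $j\le\log^+Z_t<j+1$, we get
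$$E_QD=E\int_0^\tau Z_th_t\mathbf 1_{\{h_t>w(U_t)\}}dt\le\sum_{j\ge0}e^{j+1}m\big(w((1+\varepsilon)j+v)\big)\le\frac{e^{1-v}}{1-e^{-\varepsilon}}\le\frac5\varepsilon e^{-v}.$$
So, with $Q$-probability at least $1-2e^{-v}$, both (17) and $D\le5/\varepsilon$ hold. On this event, for $t\le\tau$, the bound $H_t\le D+\int_0^tw(U_s)ds$ gives
$$U_t\le\Gamma_t:=\frac{23v}\varepsilon+(1+\varepsilon)^2\int_0^tw(U_s)\,ds.$$

We conclude as in Bihari's lemma [2]. Since $w$ is nondecreasing, $\Gamma_t'/w(\Gamma_t)\le(1+\varepsilon)^2$ almost everywhere. Therefore
$$\Lambda(U_\tau)\le\Lambda(\Gamma_\tau)\le\Lambda(23v/\varepsilon)+(1+\varepsilon)^2T\le\Lambda(x).$$
Thus $\log Z_\tau<U_\tau\le x$ on this event, and (16) gives (7).

Now make the additional assumptions. Then $\Lambda(\infty)=\infty$ and $\log m(y)=o(y)$. Since $s\le-\log m(w(s))$, we have $w(s)/s\to\infty$. Consequently,
$$\Lambda(Cx+C')-\Lambda(x)\to0\quad\text{as }x\to\infty,\qquad\text{for all }C>0,\ C'\in\mathbb R. \tag{18}$$
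For large $x$, define $v$ by $\Lambda(23v/\varepsilon)=\Lambda(x)-(1+\varepsilon)^2T$. Then $v\to\infty$, and (7) gives $J(x)\ge v-\log2$. By (18),
$$\Lambda(J(x))\ge\Lambda(x)-(1+\varepsilon)^2T+o(1).$$
Letting $\varepsilon\downarrow0$ proves (8).

For optimality, take the example of Section 4. By Theorem 2.2 we have $EZ_T=1$; now let $dQ=Z_T\,dP$. Fix $\varepsilon\in(0,1)$. For large $x$, define $y$ by
$$\Lambda(y-\kappa)=\Lambda(4x-\kappa)-(1-\varepsilon)T.$$
Then $y\to\infty$, and (18) shows that $y\le x$ for large $x$.

From (13), the Cauchy–Schwarz inequality and $ER^4<\infty$, we obtain $c_1e^{-2s}\le u(s)\le\mu e^{-s}$ for large $s$, with $c_1>0$. Lemma 4.1 therefore gives
$$Q(Y_T\ge4x)\ge c_2e^{-2y},$$
where $c_2>0$ does not depend on $x$. On the other hand, by stationarity under $P$,
$$Q(Y_T\ge4x,\ Z_T<e^x)\le e^x\,\pi[4x,\infty)\le\mu e^{-3x}.$$
Hence, for large $x$,
$$e^{-J(x)}=Q\Big(\max_{t\le T}Z_t\ge e^x\Big)\ge Q(Z_T\ge e^x)\ge\frac{c_2}2e^{-2y}.$$
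Thus $J(x)\le2y+O(1)$, and (18) yields $\Lambda(J(x))\le\Lambda(x)-(1-\varepsilon)T+o(1)$. Since $\varepsilon$ is arbitrary, equality holds in (8). ∎

*Proof of Corollary 2.1.* By Markov's inequality, $\sigma$ is dominated on $[0,T]$ by a variable $R$ with
$$\log P(R^2/2>y)\sim-y/\log y. \tag{19}$$
Any such $R$ satisfies all the assumptions of Theorem 2.3, and $w(s)\sim s\log s$. Hence $\Lambda(x)-\Lambda(x^\alpha)\to\log(1/\alpha)$ for $\alpha\in(0,1)$. If $\alpha<e^{-T}$, then (8) gives $J(x)\ge x^\alpha$ for large $x$.

For optimality, take $P(R^2/2>y)=\exp\{-y/\log(e+y)-\sqrt y\}$. This law satisfies both (19) and the moment hypothesis. Equality in (8) then gives $J(x)=x^{e^{-T}+o(1)}$. ∎

## 6. Proofs of Theorem 2.4 and Corollary 2.2

We use a version of Hoeffding's convexity bound with a remainder. Write $\Psi_i(s)=\log E(e^{sX_i}|\mathcal F_{i-1})$, which is nonnegative by Jensen's inequality.

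**Lemma 6.1.** *For all $s\in\mathbb R$ and $y>0$,*
$$\Psi_i(s)\le\log\cosh(sy)+\frac{s^2}2E\big(X_i^2e^{|sX_i|}\mathbf 1_{\{|X_i|>y\}}\,\big|\,\mathcal F_{i-1}\big).$$

*Proof.* By symmetry, let $s\ge0$. Put $d(x)=e^{sx}-\cosh(sy)-x\sinh(sy)/y$.

* For $|x|\le y$, convexity gives $d(x)\le0$.
* For $x>y$, we have $d(x)\le e^{sx}-1-sx$.
* For $x<-y$, we have $d(x)\le e^{sx}-1+\sinh(s|x|)=\cosh(sx)-1$.

Hence $d(x)\le\frac12s^2x^2e^{s|x|}\mathbf 1_{\{|x|>y\}}$. Take conditional expectations, and use $\log(c+z)\le\log c+z$ for $c\ge1$, $z\ge0$. ∎

*Proof that (b) implies (a).* Condition (b) is invariant under scaling of $\lambda$, so it suffices to treat $Z_n=Z_n(\lambda)$. Choosing $I_0$ with $r(I_0)>0$ in (9) shows that $\sum\lambda_i^2<\infty$. Put $\lambda^*=\sup_i|\lambda_i|$.

Let $v$ be large. Run (9) with $t=8$ and $I_0=4(v+1)$, and write $r_i=r(I_{i-1})>0$ and $I_\infty=\lim I_n<\infty$. By convexity, $4\log\cosh(2z)\le\log\cosh(8z)$. Lemma 6.1 therefore gives
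$$\Psi_i(2\lambda_i)\le\frac{I_i-I_{i-1}}4+d_i,\qquad d_i=2\lambda_i^2E\big(X_i^2e^{2\lambda^*|X_i|}\mathbf 1_{\{|X_i|>r_i\}}\,\big|\,\mathcal F_{i-1}\big). \tag{20}$$
By domination and the Cauchy–Schwarz inequality, $Ed_i\le C\lambda_i^2e^{-I_{i-1}/2}$, where $C$ depends only on $R$ and $\lambda^*$.

Fix $n$ and put $dQ=Z_n\,dP$. The process
$$Z_k^2\exp\Big\{-\sum_{i\le k}\Psi_i(2\lambda_i)\Big\}=Z_k(2\lambda)\exp\Big\{-2\sum_{i\le k}\Psi_i(\lambda_i)\Big\}$$
is a $P$-supermartingale. Dividing it by $Z_k$ gives a $Q$-supermartingale for $k\le n$. So, with $Q$-probability at least $1-e^{-v}$,
$$\log Z_k\le v+\sum_{i\le k}\Psi_i(2\lambda_i)\quad\text{for all }k\le n. \tag{21}$$
Put $D=\sum_{i\le n}d_i\mathbf 1_{\{\log Z_{i-1}\le I_{i-1}/4\}}$. Since $d_i$ is $\mathcal F_{i-1}$-measurable,
$$E_QD\le\sum_{i\le n}e^{I_{i-1}/4}Ed_i\le Ce^{-v}\sum_i\lambda_i^2.$$

Suppose that (21) holds and $D\le1$. We show by induction that $\log Z_k\le I_k/4$ for $k\le n$. This is clear for $k=0$. If it holds for all indices below $k$, then $\sum_{i\le k}d_i\le D\le1$. By (20) and (21),
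$$\log Z_k\le v+1+\frac{I_k-I_0}4=\frac{I_k}4.$$
We conclude that, for every $n$,
$$E\big(Z_n\mathbf 1_{\{\log Z_n>I_\infty/4\}}\big)\le\Big(1+C\sum_i\lambda_i^2\Big)e^{-v}.$$
Since $v$ is arbitrarily large, (a) follows.

*Proof that (a) implies (b).* Suppose that (9) is unbounded for some $t$ and $I_0$. Changing the signs of the $X_i$ if necessary, we may assume $\lambda_i\ge0$. Put $\theta_i=t\lambda_ir(I_{i-1})$. Let the $\eta_i$ be independent centered variables with
$$P(\eta_i=1)=p_i:=\frac1{1+e^{2\theta_i}},\qquad P(\eta_i=-e^{-2\theta_i})=1-p_i.$$
Let $B_0$ be an independent event of probability $e^{-I_0}/4$, and put $\mathcal F_n=\sigma(B_0,\eta_1,\dots,\eta_n)$.

Let $Q$ be the product measure obtained by tilting the law of each $\eta_i$ by $e^{4\theta_i\eta_i}$, leaving $B_0$ unchanged. Denote its density on $\mathcal F_n$ by $L_n$. Under $Q$ the odds of $\eta_i=1$ are at least $e^{2\theta_i}$, so $p_i':=Q(\eta_i=1)\ge1-p_i\ge p_i$. The Hellinger affinity decreases in $p_i'$ on $[p_i,1]$, and hence
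$$\sqrt{p_ip_i'}+\sqrt{(1-p_i)(1-p_i')}\le2\sqrt{p_i(1-p_i)}=\frac1{\cosh\theta_i}.$$
It follows that $L_n^{-1/2}e^{I_n-I_0}$ is a $Q$-supermartingale. Define
$$B_n=B_0\cap\big\{L_k\ge\tfrac14e^{2(I_k-I_0)}\text{ for all }k\le n\big\}.$$
Ville's inequality gives $Q(B_n)\ge P(B_0)/2$. Markov's inequality gives $P(B_n)\le e^{-I_n}$, which tends to $0$.

Set $X_i=r(I_{i-1})\,\eta_i\mathbf 1_{B_{i-1}}$. These martingale differences are dominated by $R$, because
$$P(|X_i|>y)\le e^{-I_{i-1}}\mathbf 1_{\{y<r(I_{i-1})\}}\le P(R>y).$$
On $B_n$ we have $Z_n(4t\lambda)=L_n$. Thus $E(Z_n(4t\lambda)\mathbf 1_{B_n})\ge P(B_0)/2$ while $P(B_n)\to0$, so (a) fails.

*The role of* (C). Put $\psi(y)=-\log P(R>y)$, and fix $s_0$ with $r(s_0)>0$. The inequality $r(s)\le y$ is equivalent to $s\le\psi(y)$. Therefore
$$\int_{s_0}^\infty\frac{ds}{r(s)^2}=2\int_0^\infty\frac{(\psi(y)-s_0)^+}{y^3}\,dy, \tag{22}$$
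and this is infinite exactly when (C) holds.

If $r(I_0)=0$, the sequence (9) is constant. Otherwise, $\log\cosh z\le z^2/2$ and the monotonicity of $r$ give
$$\int_{I_0}^{I_n}\frac{ds}{r(s)^2}\le\frac{t^2}2\sum_{i\le n}\lambda_i^2.$$
So, under (C), every square-summable $\lambda$ satisfies (b). The converse was noted above.

Suppose now that (C) fails. By (22), the sequence
$$\lambda_i=1/r\big(s_0+(i-1)/8\big) \tag{23}$$
is square-summable. Let $(\xi_i)_{i\in\mathbb Z}$ be Rademacher variables and $(\omega_i)_{i\in\mathbb Z}$ uniform variables on $(0,1)$, all independent. Put $\mathcal F_i=\sigma(\xi_j,\omega_j:j\le i)$ and
$$Y_i=\sup_{k\ge0}\sum_{j=i-k+1}^i\Big(\xi_j-\frac12\Big).$$
The law of $Y_0$ is unbounded. Since $Ee^{\xi_0-1/2}\le1$, it satisfies $P(Y_0\ge y)\le e^{-y}$.

Let $U_i$ be the value of $P(Y_0>y)+\omega_iP(Y_0=y)$ at $y=Y_i$. Then $U_i$ is uniform on $(0,1)$ and $U_i\le e^{-Y_i}$. Set
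$$X_i=\xi_i\,r(-\log U_{i-1}).$$
These martingale differences are a factor of an i.i.d. sequence, so they are stationary and ergodic. The variable $|X_i|$ is $\mathcal F_{i-1}$-measurable, has the law of $R$, and satisfies $|X_i|\ge r(Y_{i-1})$.

Put $\Sigma_k=\sum_{j=1}^k(\xi_j-\frac58)$, and now let
$$B_n=\{Y_0\ge s_0,\ \Sigma_k\ge0\text{ for all }k\le n\}.$$
By the law of large numbers, $P(B_n)\to0$. On $B_{i-1}$ we have $Y_{i-1}\ge s_0+(i-1)/8$, and hence $\lambda_i|X_i|\ge1$. Under $dQ=Z_n(\lambda)\,dP$, for $i\le n$, this gives
$$E_Q(\xi_i|\mathcal F_{i-1})=\tanh(\lambda_i|X_i|)>\tfrac34\quad\text{on }B_{i-1}.$$
By Hoeffding's lemma, on $\{Y_0\ge s_0\}$ the process $e^{-\Sigma_k/4}$, stopped when $\Sigma$ first becomes negative, is a $Q$-supermartingale. A negative value of $\Sigma$ is at most $-\frac18$. Therefore
$$E\big(Z_n(\lambda)\mathbf 1_{B_n}\big)=Q(B_n)\ge(1-e^{-1/32})P(Y_0\ge s_0)>0$$
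for all $n$, and $(Z_n(\lambda))$ is not uniformly integrable. ∎

*Proof of Corollary 2.2.* Put $p=2\alpha/(1-\alpha)>1$. By (1), the $X_i$ are dominated by a variable $R$ with $r(s)=(s+c)^{1/p}$ for $s>0$, where $c\ge0$. If $p\ge2$, the integral (22) diverges, which proves (i).

Let $1<p<2$, and put $K_n=I_n+c$ in (9). Since $\log\cosh z\le|z|^p$,
$$K_n\le K_{n-1}(1+|t\lambda_n|^p)=K_{n-1}(1+o(1/n)).$$
Hence $K_n=n^{o(1)}$. It follows that
$$K_n-K_{n-1}\le t^2\lambda_n^2K_{n-1}^{2/p}\le n^{-2/p+o(1)},$$
which is summable. So (b) holds, and (ii) follows.

For optimality, take $P(R>y)=e^{-2y^p}$. Then $Ee^{R^p}<\infty$, condition (C) fails, and $r(s)=(s/2)^{1/p}$. With $s_0=\frac18$, the sequence (23) is $\lambda_n=(16/n)^{1/p}$. ∎

## 7. Proof of Theorem 2.5

We apply Theorem 2.1 with $A_t=t\wedge T$ and $h_t=\rho_t\log\rho_t-\rho_t+1$, taking for $m$ the left side of (4). Let $y\ge e$. If $h_t>y\log y$, then $\rho_t>y$ and $h_t\le\rho_t^{3/2}$. By domination and Hölder's inequality,
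$$m(y\log y)\le T\,E(R^{3/2}\mathbf 1_{\{R>y\}})\le T\,(ER^2)^{3/4}P(R>y)^{1/4}.$$
For $z=y\log y$ we have $dz/z^2\ge dy/(y^2\log y)$. Hence (10) implies $\Lambda(\infty)=\infty$, and $Z$ is a martingale on $[0,T]$.

Conversely, suppose that the integral in (10) converges. Let $B\in\mathcal F_0$ be independent of $N$, with $0<P(B)<P(R>0)$. Define
$$x_k=-\log\big(P(B)P(N_T\ge k)\big),\qquad\rho_t=\mathbf 1_B\,r(x_{N_{t-}}),\quad t\le T.$$
Given $y\ge0$, let $k$ be the first index with $r(x_k)>y$. Then $P(\rho_t>y)\le e^{-x_k}<P(R>y)$, so $\rho$ is dominated by $R$.

We have $r(x_0)>0$. Since $P(N_T\ge k)\le T^k/k!$, we also have $x_k\ge\frac12k\log k$ for large $k$. With $\psi(y)=-\log P(R>y)$, it follows that, for large $y$,
$$\#\{k:r(x_k)\le y\}=\#\{k:x_k\le\psi(y)\}\le1+\sqrt y+\frac{4\psi(y)}{\log y}.$$
Consequently,
$$\sum_{k\ge0}\frac1{r(x_k)}=\int_{r(x_0)}^\infty\#\{k:r(x_k)\le y\}\,\frac{dy}{y^2}<\infty.$$
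A pure birth process with rates $r(x_k)$ therefore explodes before time $T$ with positive probability.

If $EZ_T=1$, put $dQ=Z_T\,dP$. By Girsanov's theorem, under $Q(\,\cdot\,|B)$ the process $N$ would be this birth process on $[0,T]$. But $N_T<\infty$ almost surely under $Q$, because $Q\ll P$. This contradiction shows that $EZ_T<1$. ∎

## References

[1] Ambrosio, L., Nicolussi Golo, S. and Serra Cassano, F., 2023. Classical flows of vector fields with exponential or sub-exponential summability. *J. Differential Equations* **372**, 458–504.

[2] Bihari, I., 1956. A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. *Acta Math. Acad. Sci. Hungar.* **7**, 81–94.

[3] Fan, X., Grama, I. and Liu, Q., 2012. Large deviation exponential inequalities for supermartingales. *Electron. Commun. Probab.* **17**, no. 59, 1–8. arXiv:1111.1407.

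[4] Grigor'yan, A., 1999. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bull. Amer. Math. Soc.* **36**, 135–249.

[5] Jacod, J. and Shiryaev, A. N., 2003. *Limit Theorems for Stochastic Processes*, 2nd ed., Springer.

[6] Kakutani, S., 1948. On equivalence of infinite product measures. *Ann. of Math.* **49**, 214–224.

[7] Kallenberg, O., 2002. *Foundations of Modern Probability*, 2nd ed., Springer.

[8] Karatzas, I. and Shreve, S. E., 1991. *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer.

[9] Klebaner, F. and Liptser, R., 2014. When a stochastic exponential is a true martingale. Extension of the Beneš method. *Theory Probab. Appl.* **58**, 38–62. arXiv:1112.0430.

[10] Larsson, M. and Ruf, J., 2014. Convergence of local supermartingales and Novikov–Kazamaki type conditions for processes with jumps. arXiv:1411.6229.

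[11] Lépingle, D. and Mémin, J., 1978. Sur l'intégrabilité uniforme des martingales exponentielles. *Z. Wahrsch. Verw. Gebiete* **42**, 175–203.

[12] Lesigne, E. and Volný, D., 2001. Large deviations for martingales. *Stochastic Process. Appl.* **96**, 143–159.

[13] Liptser, R. S. and Shiryaev, A. N., 2001. *Statistics of Random Processes I*, 2nd ed., Springer.

[14] Mijatović, A. and Urusov, M., 2012. On the martingale property of certain local martingales. *Probab. Theory Relat. Fields* **152**, 1–30.

[15] Novikov, A. A., 1972. On an identity for stochastic integrals. *Theory Probab. Appl.* **17**, 717–720.

[16] Sokol, A., 2013. Optimal Novikov-type criteria for local martingales with jumps. *Electron. Commun. Probab.* **18**. arXiv:1206.7009.

[17] Sokol, A. and Hansen, N. R., 2015. Exponential martingales and changes of measure for counting processes. *Stoch. Anal. Appl.* **33**, 823–843. arXiv:1205.2244.

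[18] Wang, F.-Y., 2017. Integrability conditions for SDEs and semilinear SPDEs. *Ann. Probab.* **45**, 3223–3265. arXiv:1510.02183.

[19] Yudovich, V. I., 1995. Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid. *Math. Res. Lett.* **2**, 27–38.
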